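# A Finite-Order Adaptation Law for Exact Fixed-Time Estimation under Intermittent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black, Arabi and Panagou showed that the parameters of a persistently excited control-affine system can be learned exactly in fixed time when no disturbance acts. We give a sampled adaptation law that stays exact when some sampling periods are corrupted by disturbances of arbitrary size and unknown timing, provided the other periods are noise-free. For $p$ parameters and any integer $D\ge1$, it stores at most $\binom{p+D}{p}$ scalar equations with integer counters, whatever the sampling rate and elapsed time. It returns the true parameters whenever, in every parameter direction, clean exciting periods outnumber corrupted periods by a factor greater than $1+p/D$. A two-stage version needs only a strict majority in each of two prescribed windows, and no estimator can guarantee exactness at a tie. We also derive a barrier condition, for disturbances whose outward component is bounded, and a finite-horizon variant with a Hölder error bound under small persistent noise.

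## I. Introduction

A safety certificate is only as reliable as the model behind it. Control barrier functions (CBFs) [2] keep the state in a prescribed set by constraining the input. If the model contains unknown parameters, the constraint must allow for every value not yet ruled out. Adaptive [3] and robust adaptive [4] CBFs reduce this conservatism. Black, Arabi and Panagou [1] remove it after a fixed time, using an adaptation law that reaches the true parameters under persistent excitation (PE).

Later work has weakened the excitation hypothesis. The law of [5] admits rank-deficient regressors with a constant null space, and those of [6]–[8] need excitation only on a finite interval. Under perturbations, these laws guarantee residual bounds that grow with the size of the perturbation. Impacts, gusts and falsified measurements, however, tend to be large and brief, and the data between them may still determine the parameters exactly.

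Exact recovery from such data is well understood when the whole record is kept [9]–[12]. Minimizing the number of violated equations succeeds when, in every direction, the clean informative equations outnumber the corrupted ones. But the record grows with time and with the sampling rate. Small summaries of violation counts exist offline [13], whereas the deterministic online summaries of [14] still grow polylogarithmically. A running majority vote [15] has fixed size, but it requires each clean period to identify all the parameters by itself, which PE does not ensure.

We extend the main theorem of [1] to intermittent disturbances, using a fixed number of state variables. Suppose that in every window each parameter direction is excited for a time $\delta$, and a disturbance acts for a time $\tau$ in a bounded number of bursts. With exact measurements and fast enough sampling, we prove the following.

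- If $(2+p/D)\tau<\delta$, a stack of $\binom{p+D}{p}$ equations gives exact convergence in fixed time. The update uses no knowledge of the window, the excitation level or the size of the disturbance (Theorem 2, Corollary 1).
- If $2\tau<\delta$ and the window length is known, a two-stage law is exact after two windows. Its order depends only on the system dimensions (Theorem 3).
- The constant 2 is optimal. Moreover, for $p\ge2$ the margin $p/D$ in Theorem 2 cannot be replaced by zero for any finite-order law on the same data with continuous or semialgebraic updates (Theorem 4).

To our knowledge, no earlier adaptation law approaches this threshold for general regressors with an order independent of the record length. For $D=1$ the order is quadratic in $p$, as in [1]. For a fixed margin it is exponential in $p$.

The construction draws on several known ideas. History stacks come from concurrent learning [16]. Our replacement rule extends the Space-Saving algorithm [17] from repeated items to linear dependences, and its analysis uses nested layers like those of [18]. Polynomial lifting was applied to hybrid system identification in [19].

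Section II collects preliminaries and Section III poses the problem. Section IV develops the law, its optimality and its use for safety. Section V works through an example, and Section VI concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for the Lebesgue measure of a set of times $A$. Lie derivatives are written $L_fh=\frac{\partial h}{\partial x}f$.

### A. Set Invariance

The system is that of [1] with an added disturbance:

$$\dot x=f(x)+g(x)u+\Delta(x)\theta+d(t). \tag{1}$$

Here $x\in\mathbb R^n$, the maps $f,g,\Delta$ are known, $\theta\in\mathbb R^p$ is constant and unknown, and $d$ is unknown and locally integrable. The estimation error is $\tilde\theta=\theta-\hat\theta$. The safe set is $S=\{x:h(x)\ge0\}$, with $h$ continuously differentiable.

**Assumption 1.** The parameter $\theta$ lies in a known closed convex set $\Theta$, possibly $\mathbb R^p$.

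**Assumption 2.** The solution exists for all $t\ge0$, and $x$ and $u$ are measured exactly. Along the solution, $f+gu$ and $\Delta$ are measurable and locally bounded.

### B. Fixed-Time Stability

We call a law *exact in fixed time* if $\tilde\theta(t)=0$ for all $t\ge T_\theta$, where $T_\theta$ does not depend on $\tilde\theta(0)$ or on the size of $d$. If the error is also Lyapunov stable, it is fixed-time stable (FxTS) [20]. We claim Lyapunov stability only for $d\equiv0$.

The *order* of a law is its number of scalar state variables, including integer counters and excluding the clock. Arithmetic is taken to be exact.

### C. Fixed-Time Parameter Estimation

The regressor is PE if there are $T,\mu>0$ such that

$$\int_t^{t+T}\Delta(x(s))^T\Delta(x(s))\,ds\succeq\mu I\qquad\text{for all }t\ge0. \tag{2}$$

In [1], filters produce a Gramian $P$ and a vector $Q$. The main result there is as follows.

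**Theorem 1** ([1, Theorem 2])**.** *Let $d\equiv0$, and suppose that $Q=P\theta$ with $P$ invertible. For gains $c_1,c_2>0$ and $0<\gamma_1<1<\gamma_2$, the adaptation law of [1] makes $\tilde\theta=0$ FxTS, with settling time at most $\frac1{c_1(1-\gamma_1)}+\frac1{c_2(\gamma_2-1)}$.*

That law steers $\hat\theta$ toward $P^{-1}Q$. For a given regressor path, $P^{-1}Q-\theta$ is linear in $d$, so one short burst can move the target arbitrarily far.

### D. Powers of Affine Functions

For a finite family $X$ of nonzero affine functions on $\mathbb R^p$, let $r_j(X)$ be the dimension of the span of the polynomials $\ell^j$, $\ell\in X$. The next lemma is a weak form of Macaulay's bound on the growth of Hilbert functions [21]. We give a direct proof.

**Lemma 1.** *If $X$ lies in a linear space of dimension $q$ and $D\ge1$, then*

$$D\,r_D(X)\le(D+q-1)\,r_{D-1}(X). \tag{3}$$

*Proof.* A homogenizing variable turns affine functions into linear forms and preserves the linear relations among their $j$th powers. After a linear change of variables, the members of $X$ are forms in $q$ variables, with coefficient vectors $a\in\mathbb R^q$. By the multinomial theorem, $r_j(X)$ is the dimension of the span of the vectors

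$$\psi_j(a)=\big(\sqrt{j!/\omega!}\;a^\omega\big)_\omega,$$

where $\omega$ runs over multi-indices of degree $j$. Note that $\|\psi_j(a)\|=\|a\|^j$.

For $\omega$ of degree $D-1$, define $(J_i\xi)_\omega=\sqrt{(\omega_i+1)/D}\;\xi_{\omega+1_i}$, where $1_i$ is the $i$th unit multi-index. Substitution gives

$$J_i\psi_D(a)=a_i\psi_{D-1}(a),\qquad \sum_{i=1}^qJ_i^TJ_i=I,\qquad \sum_{i=1}^qJ_iJ_i^T=\frac{D+q-1}{D}I. \tag{4}$$

Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans in degrees $D$ and $D-1$. The first identity gives $J_i\Pi=\Pi'J_i\Pi$. Therefore

$$r_D(X)=\sum_i\|J_i\Pi\|_F^2\le\sum_i\|\Pi'J_i\|_F^2=\frac{D+q-1}{D}\,r_{D-1}(X).\qquad\blacksquare$$

## III. Problem Formulation

The *excitation time* of an interval $A$ is

$$\inf_{v\ne0}\big|\{t\in A:\Delta(x(t))v\ne0\}\big|.$$

**Assumption 3.** Each window $[jT,(j+1)T]$, $j=0,1,\dots$, has excitation time at least $\delta>0$. In each window, $d$ vanishes outside at most $m$ intervals of total length at most $\tau$.

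**Remark 1.** The hypotheses of [1] give (2) and a bound $\|\Delta\|\le\beta$, so one may take $\delta=\mu/\beta^2$. The excitation time can be much larger than this. It equals $T$ whenever $\Delta$ has full column rank.

**Problem 1.** Under Assumptions 1–3, and for $\tau$ as large as possible, design an adaptation law that:

1. is exact in fixed time;
2. has an order independent of $T$, $m$, the sampling rate and the elapsed time;
3. supplies a set containing $\theta$ for use in a CBF constraint.

## IV. Main Results

We keep a pair $(P,Q)$ as in [1], but restart it at the instants $t_k=kT_s$. During period $k$, that is, on $[t_{k-1},t_k]$, let

$$\dot\Phi=\Delta(x),\qquad\dot\chi=f(x)+g(x)u,\qquad\dot P=\Phi^T\Phi,\qquad\dot Q=\Phi^T(x-\chi). \tag{5}$$

Each period starts with $\chi=x$ and with $\Phi,P,Q$ equal to zero. Denote the final values by $P_k,Q_k$.

Since $x-\chi=\Phi\theta+\int_{t_{k-1}}^td$, an undisturbed period gives $P_k\theta=Q_k$. Also, $P_kv=0$ holds exactly when $\Phi v\equiv0$, that is, when $\Delta(x(t))v=0$ almost everywhere in the period.

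Call period $j$ *clean* if $P_j\theta=Q_j$, and *corrupted* otherwise. Define

$$b_k=\#\{j\le k:j\text{ corrupted}\},\qquad e_k=\min_{v\ne0}\#\{j\le k:j\text{ clean},\ P_jv\ne0\}. \tag{6}$$

Neither count is known to the law.

### A. Fixed-Time Adaptation Law

Fix an integer $D\ge1$ and put

$$\kappa=1+\frac pD,\qquad M=\binom{p+D}{p},\qquad R=p(D+p).$$

The law keeps a stack of pairs $(\ell_i,c_i)$, where $\ell_i$ is an affine function and $c_i$ is a positive integer. The stack starts empty. At each $t_k$, $k\ge1$, the law takes three steps.

**Step 1: form scalar equations.** With $w_s=(1,s,\dots,s^{p-1})^T$, form the affine functions

$$\vartheta\mapsto w_s^T(P_k\vartheta-Q_k),\qquad s=1,\dots,R. \tag{7}$$

Discard any that vanish identically.

**Step 2: update the stack.** Insert each remaining function $\ell$ in turn.

- If $\ell^D$ is outside the span of the stored powers $\ell_i^D$, append $(\ell,1)$.
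- Otherwise write $\ell^D=\sum_i\lambda_i\ell_i^D$. Among the entries with $\lambda_i\ne0$, take the first with the smallest counter, and replace it by $(\ell,c_i+1)$.

Both operations keep the stored powers linearly independent. The expansion is therefore unique, and the stack has at most $M$ entries.

**Step 3: update the estimate.** Define the loss

$$V_k(\vartheta)=\sum_{j\ge1}r_{D-1}\big(\{\ell_i:c_i\ge j,\ \ell_i(\vartheta)\ne0\}\big). \tag{8}$$

Among the minimizers of $V_k$ on $\Theta$, choose one closest to the previous estimate. Hold it as $\hat\theta$ on $[t_k,t_{k+1})$.

The loss is a nondecreasing function of the set of entries that do not vanish at $\vartheta$. It thus takes finitely many values, and its sublevel sets are finite unions of affine sets, so Step 3 is well defined. At most $M$ distinct nonempty families occur in (8). For $D=1$, the loss is simply the largest counter of a violated entry.

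The key property is that (8) approximates the violation count of the entire record, including equations that have left the stack. Let $W_k(\vartheta)$ be the number of functions inserted up to $t_k$ that are nonzero at $\vartheta$, counted with multiplicity. Let $W_k^\circ(\vartheta)$ count those among them that vanish at $\theta$.

**Lemma 2.** *For every data sequence, every $k$ and every $\vartheta\in\mathbb R^p$,*

$$V_k(\vartheta)\le W_k(\vartheta)\le\kappa V_k(\vartheta),\qquad W_k^\circ(\vartheta)\le\frac{D+p-1}{D}V_k(\vartheta). \tag{9}$$

*Proof.* Let $Z_j=\operatorname{span}\{\ell_i^D:c_i\ge j\}$. Label each inserted function with the counter it received on insertion. Let $X_j$ be the family with label $j$, whether or not its members are still stored. We claim that the $D$th powers of the members of $X_j$ form a basis of $Z_j$.

Appending an entry adds one independent vector to $Z_1$ and changes no other $Z_j$. Now suppose that $\ell$ replaces an entry with counter $c$.

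- For $j\le c$, every term in the expansion of $\ell^D$ has counter at least $j$, and the replaced entry has a nonzero coefficient. The exchange leaves $Z_j$ unchanged.
- For $j=c+1$, the space gains $\ell^D$. This vector was not in $Z_{c+1}$, because its unique expansion involves an entry with counter $c$.
- For $j>c+1$, nothing changes.

The claim follows by induction.

Differentiating homogenized polynomials in the direction $(\vartheta,1)$ gives a linear map $\partial_\vartheta$ with

$$\partial_\vartheta(\ell^D)=D\,\ell(\vartheta)\,\ell^{D-1}.$$

Computed from the stored basis of $Z_j$, the dimension of $\partial_\vartheta Z_j$ is the $j$th term of (8). Computed from the basis in the claim, it is $r_{D-1}(X_j(\vartheta))$, where $X_j(\vartheta)$ consists of the members of $X_j$ that are nonzero at $\vartheta$. Since the $D$th powers within $X_j$ are independent,

$$V_k(\vartheta)=\sum_jr_{D-1}(X_j(\vartheta)),\qquad W_k(\vartheta)=\sum_j\#X_j(\vartheta)=\sum_jr_D(X_j(\vartheta)).$$

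A rank is at most a cardinality, so $V_k\le W_k$. Lemma 1 with $q=p+1$ gives $W_k\le\kappa V_k$.

Finally, the affine functions vanishing at $\theta$ form a space of dimension $p$. Apply Lemma 1 with $q=p$ to the members of $X_j(\vartheta)$ in that space. Their rank in degree $D-1$ is at most $r_{D-1}(X_j(\vartheta))$, and summing over $j$ gives the last inequality. ∎

We can now state the main result.

**Theorem 2.** *Let Assumption 1 hold, and apply Steps 1–3 to any sequence $(P_k,Q_k)$. Then, for every $k$,*

$$V_k(\theta)\le Rb_k,\qquad V_k(\vartheta)\ge Re_k/\kappa\quad\text{for all }\vartheta\ne\theta. \tag{10}$$

*Consequently, for any initial estimate, $\hat\theta=\theta$ on $[t_k,t_{k+1})$ whenever*

$$e_k>\Big(1+\frac pD\Big)b_k. \tag{11}$$

*Including the filters (5), the order is at most $(p+2)M+n(p+1)+p(p+5)/2$.*

*Proof.* Only functions from corrupted periods can be nonzero at $\theta$. Hence $V_k(\theta)\le W_k(\theta)\le Rb_k$.

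Let $\vartheta\ne\theta$. At least $e_k$ clean periods satisfy $P_j\vartheta-Q_j=P_j(\vartheta-\theta)\ne0$. For each of them, the value of (7) at $\vartheta$ is a nonzero polynomial in $s$ of degree at most $p-1$. It vanishes for at most $p-1$ values of $s$, so

$$W_k^\circ(\vartheta)\ge(R-p+1)e_k\ge p(D+p-1)e_k. \tag{12}$$

By (9), $V_k(\vartheta)\ge pDe_k=Re_k/\kappa$. Under (11), $\theta$ is therefore the unique minimizer.

Each stack entry holds $p+2$ numbers. The variables $\Phi$ and $\chi$ hold $n(p+1)$ numbers, and $P,Q,\hat\theta$ hold $p(p+5)/2$. ∎

**Remark 2.** In a corrupted period both $P_k$ and $Q_k$ may be arbitrary, even chosen with full knowledge of the law. The theorem thus covers intermittent falsification of the estimator's data, as well as discrete-time regressions. The counters sum to at most $Rk$, so each needs $O(\log Rk)$ bits.

The next result expresses (11) in continuous time.

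**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $d\equiv0$, then $\|\tilde\theta\|$ is nonincreasing, and it vanishes from the first $t_k$ at which $\int_0^{t_k}\Delta^T\Delta\,dt$ is nonsingular. Under (2), the error is FxTS with settling time at most $T+T_s$.*

*(ii) Let Assumption 3 hold with $T$ a multiple of $T_s$. Put $\tau'=\tau+2mT_s$, and suppose that $\varrho:=\delta-(2+p/D)\tau'>0$. Then $\hat\theta(t)=\theta$ at $t=T,2T,\dots$, and for all*

$$t\ge T_\theta=\big(1+\lfloor\kappa\tau'/\varrho\rfloor\big)T. \tag{13}$$

*Proof.* (i) Here $b_k=0$. By (9), the minimizers of $V_k$ are the points of $\Theta$ at which all inserted functions vanish. They form a closed convex set containing $\theta$, so Step 3 is a projection and cannot increase the error. Also, $e_k\ge1$ exactly when the stated integral is nonsingular.

(ii) In each window, the periods that overlap a burst have total length at most $\tau'$. For each $v\ne0$, the remaining periods with $P_jv\ne0$ have total length at least $\delta-\tau'$. Thus, for $t_k\in[jT,(j+1)T)$,

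$$T_se_k\ge j(\delta-\tau'),\qquad T_sb_k\le(j+1)\tau'.$$

Condition (11) follows once $j\varrho>\kappa\tau'$, which gives (13). At $t_k=jT$ we have $T_sb_k\le j\tau'$, so (11) holds there for every $j\ge1$. ∎

Part (i) recovers the conclusion of Theorem 1. The estimate is exact within a freely chosen time $T_s$ after the regressor Gramian becomes invertible. In part (ii), if $T$ is known, releasing the estimate only at multiples of $T$ reduces the settling time to $T$.

### B. The Optimal Threshold

A second window removes the margin $p/D$. Call a point a *vertex* if it is the unique common zero of some $p$ stack entries. With $D=p+1$, the two-stage law runs as follows.

1. Apply Steps 1 and 2 during periods $1,\dots,K$, and then freeze the stack.
2. For each vertex $\vartheta$, count the periods $k\in\{K+1,\dots,2K\}$ with $P_k\vartheta\ne Q_k$.
3. From $t_{2K}$ on, output a vertex with the smallest count. If there is no vertex, keep the initial estimate.

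At most $\binom Mp$ further counters are needed, so the order depends only on $n$ and $p$.

**Theorem 3.** *Suppose that the counts (6), taken separately over each of the two blocks of $K$ periods, satisfy $e>b$. Then the two-stage law returns $\theta$. In particular, under Assumptions 1–3 with $T=KT_s$ and $2\tau+4mT_s<\delta$, it is exact for all $t\ge2T$.*

*Proof.* Let $e,b$ refer to the first block. If $\vartheta\ne\theta$ is close enough to $\theta$, every inserted function that is nonzero at $\theta$ is also nonzero at $\vartheta$. With $D=p+1$, inequality (12) then gives

$$W_K(\vartheta)\ge W_K(\theta)+2p^2e.$$

On the other hand,

$$(\kappa-1)W_K(\theta)\le\frac{p}{p+1}\,p(2p+1)\,b\le2p^2b<2p^2e.$$

Combining these with (9),

$$\kappa V_K(\vartheta)\ge W_K(\vartheta)>\kappa W_K(\theta)\ge\kappa V_K(\theta).$$

So $\theta$ is a strict local minimizer of $V_K$.

If the stack entries that vanish at $\theta$ all vanished on a line through $\theta$, nearby points of that line would have the same loss. Hence $\theta$ is their only common zero. Some $p$ of them then determine it, so $\theta$ is a vertex.

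Let $e',b'$ refer to the second block. The count of $\theta$ is $b'$, and every other vertex has count at least $e'>b'$. This proves the first statement. The second follows because each window has $T_sb\le\tau'$ and $T_se\ge\delta-\tau'$, as in Corollary 1. ∎

Every $\tau<\delta/2$ is thus tolerated by sampling fast enough, at no cost in order. The next theorem shows that neither this threshold nor the presence of a margin in Theorem 2 is an artifact of the design.

**Theorem 4.** *(i) Let $f=0$ and $g=I$, let $\Delta$ be continuous, and let $\Theta$ have nonempty interior. Let $x$ be any $T$-periodic $C^1$ path with excitation time $\delta>0$ on $[0,T]$. Then one input produces $x$ under two different parameters in $\Theta$, each with a disturbance that is nonzero for a time $\delta/2$ per window. No estimator is exact for both.*

*(ii) Let $p\ge2$ and $\varepsilon\ge0$. Consider a law $z_k=F_k(z_{k-1},P_k,Q_k)\in\mathbb R^N$, $\hat\theta_k=G_k(z_k)$, with $z_0$ fixed and the maps $F_k$ all continuous or all semialgebraic. Suppose that $\hat\theta_k=\theta$ for every $\theta\in\mathbb R^p$ and every data sequence with $e_k>(1+\varepsilon)b_k$. Then $\varepsilon\ge1/(2N+1)$.*

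*Proof.* (i) By Fatou's lemma, $v\mapsto|\{t\in[0,T]:\Delta(x(t))v\ne0\}|$ is lower semicontinuous. It therefore attains the value $\delta$ on the unit sphere. Choose $\theta$ in the interior of $\Theta$, and scale a minimizing $v$ so that $\theta+v\in\Theta$.

Choose $t^*$ that splits the set $\{\Delta v\ne0\}$ into two parts of equal measure. Let $\iota$ be the $T$-periodic indicator of $[0,t^*]$, and put $u=\dot x-\Delta(x)(\theta+\iota v)$. Then (1) holds for $\theta$ with $d=\iota\Delta v$. It also holds for $\theta+v$ with $d=-(1-\iota)\Delta v$.

(ii) Present a scalar equation $a^T\vartheta=y$ as the data $(aa^T,ay)$. For slopes $\sigma_1<\dots<\sigma_{N+1}$, present each equation $\vartheta_2=\sigma_i\vartheta_1$ twice. Under either hypothesis on $F_k$, the resulting state is continuous on a nonempty open set of slope vectors in $\mathbb R^{N+1}$. By invariance of domain, two different slope vectors give the same state.

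Let $\sigma$ be a slope that occurs in only one of the two vectors. Continue both records with the same equations:

- $\vartheta_2=\sigma\vartheta_1$, and $\vartheta_i=0$ for every $i\ge3$, each $2N+2$ times;
- $\vartheta_1=1$, a total of $2N+1$ times.

The final estimates coincide. Put $v_0=(1,\sigma,0,\dots,0)$. The first group is clean for both $\theta=0$ and $\theta=v_0$, and it excites every direction not parallel to $v_0$ at least $2N+2$ times.

For the record without $\sigma$, take $\theta=0$. Then $b=2N+1$, and all $2N+2$ initial equations are clean and excite $v_0$. So $e=2N+2$.

For the record with $\sigma$, take $\theta=v_0$. Then $b=2N$, and the last $2N+1$ equations are clean and excite $v_0$. So $e=2N+1$.

If $\varepsilon<1/(2N+1)$, both records satisfy $e>(1+\varepsilon)b$. The common estimate would then equal both $0$ and $v_0$, a contradiction. ∎

When $\Delta$ has full column rank, each disturbance in (i) has one burst per window. Assumption 3 then holds with $m=1$ and $2\tau=\delta$, and for even $K$ each window has $e=b$.

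### C. Adaptive Safety

A known bound $\bar b_k\ge b_k$ turns the loss into a set of admissible parameters:

$$\Theta_k=\{\vartheta\in\Theta:V_k(\vartheta)\le R\bar b_k\},\qquad\Theta_0=\Theta.$$

We use it in a worst-case CBF constraint, following [1] and [4]. Unlike estimation, safety requires a bound on the outward component of $d$.

**Theorem 5.** *Let Assumptions 1 and 2 hold with $\Theta$ compact, and let $x(0)\in S$. Suppose that $\frac{\partial h}{\partial x}d\ge-\bar d$ for a known $\bar d\ge0$. Let $\alpha:\mathbb R\to\mathbb R$ be strictly increasing with $\alpha(0)=0$. If the input satisfies*

$$L_fh+L_gh\,u+\min_{\vartheta\in\Theta_k}L_\Delta h\,\vartheta-\bar d\ge-\alpha(h) \tag{14}$$

*almost everywhere on each $[t_k,t_{k+1})$, then $x(t)\in S$ for all $t\ge0$. Whenever $e_k>\kappa\bar b_k$, we have $\Theta_k=\{\theta\}$, so (14) is the constraint for known parameters.*

*Proof.* By (10), the compact set $\Theta_k$ contains $\theta$, and it contains nothing else when $e_k>\kappa\bar b_k$. Hence (14) gives $\dot h\ge-\alpha(h)$ almost everywhere. If $h$ were negative at some time, it would have been increasing since its last zero, which is impossible. ∎

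Feasibility of (14) is a hypothesis of the theorem. If only the estimator's data are corrupted, one may take $\bar d=0$.

### D. Persistent Noise

Step 2 tests linear dependence exactly, and Theorem 2 says nothing when every period is noisy. A companion law replaces ranks by determinants and gives an error bound on a known horizon. Its weights resemble those of Tyler's scatter estimator [22].

Consider $H$ scalar equations $\ell_s(\vartheta)=a_s^T\vartheta-y_s$ and known levels $0<\nu<\eta$. Discard the equations with $\|a_s\|<\eta$. For each remaining one, let $\bar a_s$ be the unit vector along $(a_s,-y_s)$, and put $\xi_s=\psi_D(\bar a_s)$. Starting from $\Sigma=I\in\mathbb R^{M\times M}$, update

$$\Sigma\leftarrow\Sigma+\pi_s\xi_s\xi_s^T,\qquad\pi_s=\frac{\gamma-1}{\xi_s^T\Sigma^{-1}\xi_s},\qquad\gamma=(\eta/\nu)^{2/H}. \tag{15}$$

Let $z$ be the unit vector along $(\vartheta,1)$. Take the matrices in (4) with $q=p+1$, and set

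$$J=\sum_iz_iJ_i,\qquad G(\vartheta)=I+J(\Sigma-I)J^T.$$

**Theorem 6.** *Let $\Theta$ be compact and contain $\theta$. Call equation $s$ good if $|\ell_s(\theta)|\le\nu$. Suppose that at most $b$ equations are not good, and that every unit $v$ satisfies $|a_s^Tv|\ge\eta$ for at least $e>\kappa b$ good equations. Let $B\ge\|(a_s,y_s)\|\,\|(\vartheta,1)\|$ for all good $s$ and all $\vartheta\in\Theta$. Then any minimizer $\hat\theta$ of $\det G$ on $\Theta$ satisfies*

$$\|\tilde\theta\|\le\frac\nu\eta+\frac{2B}{\eta}\Big(\frac\nu\eta\Big)^{(e-\kappa b)/(MH)}.$$

*Proof.* Each update multiplies $\det\Sigma$ by $\gamma$. Since $\Sigma\succeq I$ and $\|\xi_s\|=1$,

$$\sum_s\pi_s=\operatorname{tr}(\Sigma-I)\le\det\Sigma\le(\eta/\nu)^2.$$

By (4), $\|J\|\le1$. Hence $G\succeq J\Sigma J^T$, and so $J^TG^{-1}J\preceq\Sigma^{-1}$. Each update therefore multiplies $\det G$ by at most $\gamma$.

We also have $G\succeq I$ and $J\xi_s=(\bar a_s^Tz)\psi_{D-1}(\bar a_s)$. A good update thus multiplies $\det G(\theta)$ by at most $1+\pi_s(\nu/\eta)^2$. Altogether,

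$$\det G(\theta)\le\exp(1)\,\gamma^b\le3\gamma^b.$$

Put $r=(\eta\|\tilde\theta\|-\nu)/B$. We may assume $r>0$. At $\hat\theta$, at least $e$ retained equations have $|\bar a_s^Tz|\ge r$, and in particular $r\le1$.

Let $\Sigma'$ be $I$ plus the terms in (15) from those equations. At each step its partial sum is at most $\Sigma$, so $\det\Sigma'\ge\gamma^e$. Put $\Lambda=\kappa^{-1}\sum_iJ_i\Sigma'J_i^T$. By (4), with the sum taken over the same equations,

$$\Lambda=I+\kappa^{-1}\sum_s\pi_s\psi_{D-1}(\bar a_s)\psi_{D-1}(\bar a_s)^T\preceq r^{-2}G(\hat\theta).$$

Let $(\lambda_j,v_j)$ and $(\lambda'_l,v'_l)$ be orthonormal eigenpairs of $\Sigma'$ and $\Lambda$. Then

$$\lambda'_l=\sum_jC_{lj}\lambda_j,\qquad C_{lj}=\kappa^{-1}\sum_i\big((v'_l)^TJ_iv_j\big)^2.$$

By (4), the rows of $C$ sum to $1$ and its columns sum to $1/\kappa$. Concavity of the logarithm gives $\det\Lambda\ge(\det\Sigma')^{1/\kappa}$.

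The matrix $G$ has $\binom{p+D-1}{p}=M/\kappa$ rows, so

$$r^{2M/\kappa}\gamma^{e/\kappa}\le\det G(\hat\theta)\le\det G(\theta)\le3\gamma^b.$$

Thus $r\le2\gamma^{-(e-\kappa b)/(2M)}$, which is the claim. ∎

The exponent depends on the data only through the fractions $e/H$ and $b/H$. It can be small, and we do not claim that it is optimal.

## V. Case Study

### A. Running the Stack

Take $p=2$, $D=1$, $\Theta=\mathbb R^2$ and $\theta=(-1,1)$. Suppose that each period supplies one scalar equation, so that no period determines $\theta$. Such equations can be inserted directly, without Step 1. Lemma 2 then gives exactness when $e>(1+(p-1)/D)b$.

In the following record, the first equation is corrupted by an arbitrary $\zeta\ne0$.

| Inserted function | Dependence | Stack afterwards |
|---|---|---|
| $\ell_1=\vartheta_1+1-\zeta$ | none | $(\ell_1,1)$ |
| $\ell_2=\vartheta_2-1$ | none | $(\ell_1,1),(\ell_2,1)$ |
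| $\ell_3=\vartheta_1+\vartheta_2$ | none | $(\ell_1,1),(\ell_2,1),(\ell_3,1)$ |
| $\ell_4=\vartheta_1+1$ | $\ell_3-\ell_2$ | $(\ell_1,1),(\ell_4,2),(\ell_3,1)$ |
| $\ell_5=\vartheta_1-\vartheta_2+2$ | $2\ell_4-\ell_3$ | $(\ell_1,1),(\ell_4,2),(\ell_5,2)$ |

The final loss is 1 at $\theta$. Every other point violates $\ell_4$ or $\ell_5$ and has loss 2. The estimate is therefore exact for every $\zeta$, although the corrupted equation is still stored. Least squares on the same five equations has an error of norm $|\zeta|/4$.

### B. Comparing Designs

For $p=2$, the table gives the stack size and the strict upper limit on $\tau/\delta$ as $T_s\to0$.

| Law | Stored equations | Limit on $\tau/\delta$ |
|---|---|---|
| Corollary 1, $D=1$ | 3 | $1/4$ |
| Corollary 1, $D=2$ | 6 | $1/3$ |
| Corollary 1, $D=4$ | 15 | $2/5$ |
| Theorem 3 (known window) | 10, with 45 further counters | $1/2$ |

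By Theorem 4(i), the last limit cannot be raised even with unlimited memory.

## VI. Conclusion

Exact fixed-time adaptation does not require a disturbance-free record. When the data between bursts are exact, a stack of fixed size approximates the violation count of the whole past closely enough to recover the parameters, however large the bursts are. Given two windows and fast enough sampling, it tolerates any disturbed time below half the excitation time, which is the best possible threshold.

Two questions are left open. One is whether a fixed margin can be achieved with an order polynomial in $p$. The other is how far the noise exponent in Theorem 6 can be improved without increasing the order.
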